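# Saturation and Over-Correction in Structured Estimation with Noisy Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

When covariates are observed with additive noise, regularized estimators are usually corrected by subtracting an estimate of the noise covariance from the Gram matrix. LASSO can select up to $n$ features from $n$ samples. We ask how many its corrected version can select. For an isotropic design in which noise makes up a fraction $r$ of the variance, with the noise covariance estimated from $m$ samples, the answer is asymptotically
$$k_*=\frac{(1-\sqrt r)^2}{1/n+r/m}.$$
No local minimizer exceeds this number, whatever the response and the tuning, and for Gaussian designs global minimizers attain it. Attainment follows from a non-asymptotic description of the non-convex estimator, valid for any norm, as the projection of a Gaussian vector. That vector is centered at an inflated copy of the true parameter, so the standard correction over-corrects. A smaller correction removes the inflation and has an explicit error bound up to a larger effective dimension.

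## 1 INTRODUCTION

Subtracting the noise covariance from the Gram matrix is a classical remedy for errors in covariates [7]. The model is
$$y=X\beta^*+\epsilon,\qquad Z=X+W,\qquad X,W\in\mathbb R^{n\times p},\tag{1.1}$$
where $X,W,\epsilon$ are independent and have i.i.d. centered rows. We observe $y$, $Z$ and an independent $W_0\in\mathbb R^{m\times p}$ whose rows are distributed like those of $W$. Put $\hat\Sigma_w=W_0^\top W_0/m$. The case $m=\infty$ means $\hat\Sigma_w=\Sigma_w$. For a correction level $t\in[0,1]$ let
$$F_t(\beta)=\tfrac1n\|y-Z\beta\|^2-t\,\beta^\top\hat\Sigma_w\beta .$$

Asiaee T., Chaterjee and Banerjee [3] extended the corrected LASSO of Loh and Wainwright [12] to any norm $R$. With the normalization of [12], their noisy regularized M-estimator (noisy RME) is
$$\hat\beta\in\operatorname*{argmin}_{R(\beta)\le b}\ \tfrac12F_1(\beta)+\lambda R(\beta).\tag{1.2}$$
The Hessian of its loss, $\hat\Gamma=Z^\top Z/n-\hat\Sigma_w$, may be indefinite. They bound the error of (1.2) up to constants, and in simulations they count its selected features and find fewer than LASSO selects.

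This suggests a question. For continuous designs LASSO selects at most $n$ features [21]. **What is the corresponding number for the noisy RME?** Rank gives no hint: when $\Sigma_w$ is known, $\hat\Gamma$ typically has full rank $p$.

We obtain three results. First, in the isotropic model the number is $(1+o(1))k_*$, where
$$k_*=(1-\sqrt r)^2N,\qquad N=(1/n+r/m)^{-1}.\tag{1.3}$$
For $m=n$, noise with one tenth of the covariate variance already lowers the limit to $0.45n$. Equal variances lower it to $0.057n$.

Second, for any norm, we give conditions under which the global minimizer behaves like the projection of $\mu\beta^*+\theta g$ onto the norm ball, with $g$ standard Gaussian. Although $\hat\Gamma$ is unbiased, $\mu$ exceeds one. It grows with the degrees of freedom of the fit and reaches $1+\sqrt r$ at $k_*$.

Third, a suitable $t<1$ gives $\mu=1$. The resulting error bound has an explicit leading constant and holds up to an effective dimension of at least $(1+\sqrt r)^2k_*$.

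Section 2 reviews earlier work. Section 3 proves the upper limit, and Section 4 describes the estimator for general norms. Section 5 derives attainment, inflation and the smaller correction. Section 6 concludes.

**NOTATION AND PRELIMINARIES:** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_Q^2=v^\top Qv$, and $\Pi_K$ for the projection onto $K$. The unit ball of $R$ is $\Omega_R$, with Gaussian width $\omega(\Omega_R)=\mathbb E\sup_{v\in\Omega_R}\langle g,v\rangle$. Row covariances are $\Sigma_x$, $\Sigma_w$ and $\Sigma_z=\Sigma_x+\Sigma_w\succ0$. The *isotropic model* has $\Sigma_x=(1-r)I$ and $\Sigma_w=rI$ with $0<r<1$. The letters $C,c_0,c_1$ denote positive constants.

For $0\le\kappa<m/r$ and $s=(1-r\kappa/m)/(1+\kappa/n)$, direct calculation and $s+r/s\ge2\sqrt r$ give
$$\frac{\kappa}{1+\kappa/n}-\frac{r\kappa}{1-r\kappa/m}=N(1-s)\Big(1-\frac rs\Big)\le k_*.\tag{1.4}$$

We use three standard facts.

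- **Concentration.** For locally Lipschitz $f$ and $j\ge1$, $\|f(g)-\mathbb Ef(g)\|_{L^j}\le C\sqrt j\,\|\nabla f(g)\|_{L^j}$ [16]. Thus 1-Lipschitz functions of $g$ have sub-Gaussian tails with absolute constants. By Talagrand's inequality, so do convex 1-Lipschitz functions of independent variables bounded by one [10].
- **Gordon's inequality** [8]. Let $U_{ij},V_{ij}$ be finite centered Gaussian arrays with $\mathbb EU_{ij}U_{i'j'}\ge\mathbb EV_{ij}V_{i'j'}$, with equality when $i=i'$. Then $P(\forall i\,\exists j:U_{ij}>s_{ij})\ge P(\forall i\,\exists j:V_{ij}>s_{ij})$ for all real $s_{ij}$.
- **Anderson's inequality** [2]. Increasing the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set.

## 2 RELATED WORK

Error bounds for the corrected LASSO are known up to constants, for global minimizers [12], for all stationary points [13] and for dependent noise [17]. General norms are treated in [3] and a convex variant in [6]. Sørensen et al. [19] study sign consistency. We know of no earlier sharp limit on the selected set, or exact error formula for (1.2) with a general norm. In fixed dimension, the corrected estimator has a classical bias of order $1/n$, which Fuller reduces by subtracting slightly less [7].

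For clean designs, exact errors follow from the convex Gaussian min-max theorem [15, 20]. Han [9] reduces least squares over any convex set to a Gaussian projection, and Bellec [4] relates the LASSO error to the size of its active set. These arguments use convexity of the loss.

The closest non-convex result is that of Vilucchio et al. [22], who match Gordon's lower bound with a message passing upper bound, as Montanari and Richard did for non-negative PCA [14]. We follow that strategy. Our upper bound uses Bolthausen's conditioning method [5], with orthonormal bases as in [11]. Our stability condition is the replicon condition of this literature. Table 1 summarizes the comparison.

Table 1: Closest results.

| Work | Objective | Structure | Conclusion |
|---|---|---|---|
| [3, 12, 13] | corrected squared loss | sparsity; any norm in [3] | error up to constants |
| [9, 15] | convex squared loss | any convex set | exact error |
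| [22] | non-convex, one design matrix | separable penalty, $p\asymp n$ | limits under a stability assumption |
| This paper | corrected squared loss, estimated $\Sigma_w$ | any norm, $p\gg n$ allowed | exact error with a rate; sharp selection limit for $\ell_1$ |

For one fixed set of features, $k_*$ is the size at which $\hat\Gamma$ stops being positive definite, a restatement of the edge of Wachter's law [23]. What must be shown is that selection can neither evade this limit nor stop short of it.

## 3 SATURATION

In this section $r$ is fixed, $n\to\infty$, and either $m=\infty$ or $m/n$ has a positive finite limit.

**Theorem 1 (Upper Limit)** *Fix $\eta>0$. In each case below, for large $n$, the conclusion holds with probability at least $1-e^{-c_0n^2}$, simultaneously for all $y,\lambda,b$ and all nonzero local minimizers $\beta$ of (1.2).*

*(a) Let $X,W,W_0$ have i.i.d. centered entries with fixed sub-Gaussian laws of variances $1-r,r,r$. Let $R=\|\cdot\|_1$ and $\log p=o(n)$. Then $\|\beta\|_0\le(1+\eta)k_*$.*

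*(b) Let the rows be Gaussian with $\Sigma_w\succeq r\Sigma_z$, and let $\Omega_R$ be a polytope with $e^{o(n)}$ vertices. Then $\beta/R(\beta)$ lies in a face of $\Omega_R$ of dimension at most $(1+\eta)k_*$.*

The proof needs a probability small enough to survive a union bound over supports.

**Lemma 1** *Let $k=\lfloor(1+\eta)k_*\rfloor+1$. In case (a), a fixed $k\times k$ principal submatrix $M$ of $\hat\Gamma$ has at least two negative eigenvalues, except with probability $e^{-c_1n^2}$.*

*Proof.* Write $M=G^\top G/n-H^\top H/m$, and let $y_1=\lim k/n$ and $y_2=\lim k/m$. By the theorem of Silverstein and Bai [18], applied to each summand in turn, the spectral distribution of $M$ converges. The Stieltjes transform $T$ of the limit law satisfies
$$1+zT=\frac{T}{1+y_1T}-\frac{rT}{1-ry_2T}.\tag{3.5}$$

Suppose this law is supported on $[0,\infty)$. Then $T$ is positive and continuous on $z<0$, tends to $0$ at $-\infty$, and satisfies (3.5) there. The left side is finite, so $ry_2T<1$ throughout. By (1.4), the right side is at most $(1-\sqrt r)^2/(y_1+ry_2)=1/(1+\eta)$. Hence $|z|T\ge\eta/(1+\eta)$, and $T\to\infty$ as $z\uparrow0$. If $y_2>0$, this contradicts $ry_2T<1$. If $y_2=0$, the right side tends to $-\infty$ while the left side is nonnegative.

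So for some $\nu>0$, with probability tending to one, $M$ has at least $2\nu k$ eigenvalues below $-\nu$. To improve the probability, consider
$$\mathcal M=\begin{pmatrix}0&G^\top/\sqrt n&H^\top/\sqrt m\\G/\sqrt n&-I_n&0\\H/\sqrt m&0&I_m\end{pmatrix}.$$
For $m=\infty$, delete the last block row and column and put $-rI$ in the top left corner. By Schur complements, for $0\le h<1$ the number of eigenvalues of $\mathcal M$ below $-h$ is $n$ plus the number of negative eigenvalues of
$$hI+\frac{G^\top G}{n(1-h)}-\frac{H^\top H}{m(1+h)},$$
where the subtracted term is $rI$ if $m=\infty$. With probability tending to one, this matrix is within $Ch$ of $M$ in operator norm for $h\le1/2$.

Fix a small $h>0$, and put $\Lambda=\operatorname{tr}\varphi(\mathcal M)$ with $\varphi(x)=\big(x_--(x+h)_-\big)/h$. Then $\Lambda\ge n+2\nu k$ with probability tending to one. If $M$ has at most one negative eigenvalue, then $\Lambda\le n+1$.

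Now $\Lambda$ is a difference of two convex $O(1)$-Lipschitz functions of the $O(n^2)$ entries of $G,H$. Set to zero all entries whose absolute value exceeds a large constant. By Bernstein's inequality for the sum of squares of those entries, this changes $\Lambda$ by at most $\nu k/4$, except with probability $e^{-c_1n^2}$. Talagrand's inequality applies to the truncated entries. Thus, after decreasing $c_1$, $\Lambda$ lies in a fixed interval of length $\nu k$ except with probability $e^{-c_1n^2}$. That interval meets $[n+2\nu k,\infty)$, so it lies above $n+1$. ∎

*Proof of Theorem 1.* (a) Let $S$ be the support of $\beta$. If $v$ is supported on $S$ and orthogonal to $\operatorname{sign}(\beta)$, small moves along $\pm v$ preserve $\|\beta\|_1$. Hence $v^\top\hat\Gamma v\ge0$. So $\hat\Gamma_{SS}$ and its principal submatrices have at most one negative eigenvalue. Apply Lemma 1 to the at most $p^k=e^{o(n^2)}$ sets of size $k$.

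(b) In the same way, $\hat\Gamma$ is positive semidefinite along the face containing $\beta/R(\beta)$ in its relative interior. If that face has dimension at least $k$, the differences of some $k+1$ of its vertices span a $k$-dimensional subspace $E$. There are $e^{o(n^2)}$ such subspaces. Given $Z$, the set of $W_0$ for which $\hat\Gamma\succeq0$ on $E$ is symmetric and convex. By Anderson's inequality, replacing $\Sigma_w$ by $r\Sigma_z$ in the law of $W_0$ can only increase its probability. For $m=\infty$ this comparison is immediate. After whitening on $E$, Lemma 1 applies. ∎

**Remark 1:** If $\beta^*$ has more than $(1+\eta)k_*$ nonzero entries, no tuning of the corrected LASSO recovers its support, however large those entries are.

## 4 EXACT BEHAVIOR FOR GENERAL NORMS

From now on the data are Gaussian and $\sigma_\epsilon^2=\operatorname{Var}\epsilon_1>0$. A global minimizer of (1.2) is also one for $\lambda=0$ and radius $R(\hat\beta)$. We therefore minimize $F_t$ over a compact convex set $K$. A linear change of variables gives $\Sigma_z=I$. We assume $\Sigma_w\preceq rI$ with $r<1$, and $\Sigma_w=rI$ if $m<\infty$. Thus the covariances are arbitrary when $\Sigma_w$ is known, provided $\Sigma_x\succ0$.

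**4.1 THE EQUIVALENT PROJECTION** Put $\rho=tr$. For $\kappa\ge0$ with $\rho\kappa<m$, define
$$a=\frac1{1+\kappa/n},\qquad c=\frac1{1-\rho\kappa/m},\qquad q=a-\rho c,\qquad Q=aI-tc\,\Sigma_w\succeq qI.$$
Call $\kappa$ *stable* if $a^2>\rho c^2$. Since $a\le1\le c$, stability implies $q>0$. For stable $\kappa$ let
$$\bar\beta=aQ^{-1}\Sigma_x\beta^*,\qquad \gamma^2=\frac\kappa q\Big(\frac{a^2}n+\frac{\rho^2c^2}m\Big)=1-\frac{a^2-\rho c^2}q,$$
$$\tau(\beta)^2=\sigma_\epsilon^2+\|\beta-\beta^*\|_{\Sigma_x}^2+\|\beta\|_{\Sigma_w}^2,\qquad \upsilon(\beta)^2=t\|\beta\|_{\Sigma_w}^2,$$
$$\Xi(\beta)^2=\frac{a^2\tau(\beta)^2}n+\frac{\rho c^2\upsilon(\beta)^2}m.$$
The functions $\tau$ and $\upsilon$ are Lipschitz with constants $1$ and $\sqrt\rho$, so
$$\sqrt\kappa\,|\Xi(\beta)-\Xi(\beta')|\le\gamma\|\beta-\beta'\|_Q.\tag{4.6}$$
For $\xi>0$ define
$$B=B(g)=\operatorname*{argmin}_{\beta\in K}\ \|\beta-\bar\beta\|_Q^2-2\xi\langle g,\beta\rangle.$$
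It is characterized by
$$\xi\langle g,\beta-B\rangle\le\langle B-\bar\beta,\beta-B\rangle_Q\quad\text{for all }\beta\in K.\tag{4.7}$$

**Definition 1 (Regular Solution)** A pair $\kappa,\xi>0$ is an *$\eta$-regular solution* if $m\ge\eta n$, $a^2-\rho c^2\ge\eta$,
$$\mathbb E\langle g,B\rangle=\kappa\xi,\qquad \mathbb E\,\Xi(B)^2=\xi^2,\tag{4.8}$$
and for some $\chi\in[1,2]$,
$$\mathbb E\|B-\bar\beta\|_Q^2\le\chi^2\kappa\xi^2,\qquad 1-\chi^2+(\chi-\gamma)^2/c\ge\eta.\tag{4.9}$$

The first two conditions give $q\ge\eta$, $\gamma^2\le1-\eta$, $\kappa\le Cn$ and $c=1+\rho c\kappa/m\le C$, with $C=C(\eta)$. If $\bar\beta\in K$, then (4.7) gives (4.9) with $\chi=1$, after decreasing $\eta$. Section 5 constructs regular solutions.

**Theorem 2 (Equivalent Projection)** *Let $(\kappa,\xi)$ be an $\eta$-regular solution and $\varepsilon=\log(np)/\sqrt n$. There is $C=C(\eta)$ such that, if $\varepsilon\le1/C$, the following holds for each 1-Lipschitz $\psi$. With probability at least $1-C/n$, every global minimizer $\hat\beta$ of $F_t$ over $K$ satisfies*
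$$|\psi(\hat\beta)-\mathbb E\psi(B)|\le C\xi\sqrt{n\varepsilon}.$$

The proof has three ingredients. Throughout, constants depend only on $\eta$, and we rescale $(\beta^*,\sigma_\epsilon,K)$ so that $\xi=n^{-1/2}$. Put
$$\bar\tau^2=\mathbb E\tau(B)^2,\qquad\bar\upsilon^2=\mathbb E\upsilon(B)^2,\qquad F_*=a^2\bar\tau^2-c^2\bar\upsilon^2.$$
Then $\bar\upsilon\le\bar\tau\le1/a$, and by (4.9) also $\tau(\bar\beta),\upsilon(\bar\beta)=O(1)$.

Gaussian regression gives $y=Z\Sigma_x\beta^*+\varsigma\zeta$, with $\varsigma>0$ and $\zeta$ standard Gaussian and independent of $Z$. Let $x(\beta)=(\beta-\Sigma_x\beta^*,\varsigma)$ and $w(\beta)=\sqrt\rho\,\beta$, both padded with zeros to lie in $\mathbb R^{p+n}$. For $m<\infty$,
$$F_t(\beta)=\|Gx(\beta)\|^2/n-\|Hw(\beta)\|^2/m,$$
where $G,H$ are independent standard Gaussian matrices, $\|x\|=\tau$ and $\|w\|=\upsilon$. For $m=\infty$ the subtracted term is $\upsilon(\beta)^2$, and everything below that concerns $H$ is omitted.

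**4.2 UNIFORM CONCENTRATION**

**Lemma 2** *Let $\mathsf G$ be a $p\times\ell$ standard Gaussian matrix with $\ell=O(\log n)$, and put $B_\alpha=B(\mathsf G\alpha)$. With probability $1-O(1/n)$, for all unit $\alpha\in\mathbb R^\ell$:*

*(i) $\tau(B_\alpha),\upsilon(B_\alpha),\psi(B_\alpha)$ are within $O(\varepsilon)$ of $\bar\tau,\bar\upsilon,\mathbb E\psi(B)$, and $\|B_\alpha-\bar\beta\|_Q\le\chi\sqrt{\kappa/n}+O(\varepsilon)$;*

*(ii) $\big\|\mathsf G^\top(B_\alpha-\bar\beta)/\sqrt n-(\kappa/n)\alpha\big\|=O(\varepsilon)$.*

*Proof.* Fix $\alpha$, put $g=\mathsf G\alpha$, and let $\sqrt\ell\le z\le\sqrt n$. By (4.7), $B$ is $O(n^{-1/2})$-Lipschitz. So each quantity in (i) is within $Cz/\sqrt n$ of its mean, except with probability $Ce^{-z^2}$. For the three nonnegative ones, the mean and the root mean square differ by $O(n^{-1/2})$.

For the component of (ii) along $\alpha$, write
$$2\langle g,B-\bar\beta\rangle/\sqrt n=V(g)+\|B-\bar\beta\|_Q^2,\qquad V(g)=\max_{\beta\in K}\Big\{2\langle g,\beta-\bar\beta\rangle/\sqrt n-\|\beta-\bar\beta\|_Q^2\Big\}.$$
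Since $\nabla V=2(B-\bar\beta)/\sqrt n$, we have $\|V-\mathbb EV\|_{L^j}\le C\sqrt{j/n}$ for $j\le n$. So this component obeys the same deviation bound, and it is centered by (4.8). Given $g$, the component orthogonal to $\alpha$ is $N(0,\|B-\bar\beta\|^2I_{\ell-1}/n)$, and it obeys the bound too.

Take $z=C\log(np)$ and a union bound over a $1/(np)$-net of the sphere with at most $(3np)^\ell$ points. With probability $1-O(1/n)$ we have $\|\mathsf G\|\le C\sqrt{np}$. Then all the quantities are $O(p)$-Lipschitz in $\alpha$, which extends the bounds to the whole sphere. ∎

**4.3 UPPER BOUND ON THE MINIMUM**

**Lemma 3** *With probability $1-O(1/n)$, $\min_KF_t\le F_*+C\varepsilon$.*

*Proof.* We construct $G$, $H$ and a good point of $K$ together. Let $J=\lceil(2/\eta)\log n\rceil+2$. For $i\le J$ take independent standard Gaussian vectors $g_i,h_i\in\mathbb R^{p+n}$, $f_i\in\mathbb R^n$ and $f_i'\in\mathbb R^m$. Let $\mathsf G$ consist of the first $p$ rows of $[g_1,\dots,g_J,h_1,\dots,h_J]$. Put $A_1=a\bar\tau$ and $A_2=c\bar\upsilon\sqrt{\rho n/m}$, so that $A_1^2+A_2^2=1$ by (4.8).

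Start from fixed unit vectors $u^1\in\mathbb R^n$ and $v^1\in\mathbb R^m$. Round $j=1,\dots,J$ has three steps.

1. Extend the orthonormal systems $(\hat u_i)_{i<j}$ and $(\hat v_i)_{i<j}$ by one vector each, so that their spans contain $u^j$ and $v^j$.
2. Let $\alpha^j\in\mathbb R^{2J}$ have blocks $-A_1(\langle\hat u_i,u^j\rangle)_i$ and $A_2(\langle\hat v_i,v^j\rangle)_i$, with zeros for $i>j$. It is a unit vector. Set $\beta^j=B(\mathsf G\alpha^j)$, $x^j=x(\beta^j)$ and $w^j=w(\beta^j)$.
3. Extend the orthonormal systems $(\hat x_i)_{i<j}$ and $(\hat w_i)_{i<j}$ so that their spans contain $x^j$ and $w^j$. Let $u^{j+1}$ and $v^{j+1}$ be unit vectors along $\sum_{i\le j}\langle\hat x_i,x^j\rangle f_i$ and $\sum_{i\le j}\langle\hat w_i,w^j\rangle f_i'$.

Free choices are made by a fixed rule. The vectors $g_j,h_j$ are first used in step 2 of round $j$, and $f_j,f_j'$ at the end of step 3.

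Let $P_j$ and $P_j'$ project onto the orthogonal complements of $(\hat x_i)_{i\le j}$ and $(\hat u_i)_{i\le j}$. With a fresh standard Gaussian matrix $G'$, set
$$G=\sum_{j\le J}\hat u_j(P_{j-1}g_j)^\top+\sum_{j\le J}(P_j'f_j)\hat x_j^\top+P_J'G'P_J.$$
Define $H$ in the same way from $\hat v_j,h_j,f_j',\hat w_j$. Conditionally on everything used before $f_j$, and before $g_j$, respectively,
$$(P_j'f_j)\hat x_j^\top+P_j'G'P_j\overset d=P_j'G'P_{j-1},\qquad \hat u_j(P_{j-1}g_j)^\top+P_j'G'P_{j-1}\overset d=P_{j-1}'G'P_{j-1}.$$
These identities hold jointly with their analogues for $H$. By backward induction, $G$ and $H$ are independent standard Gaussian matrices.

*The iterates contract.* Work on the event of Lemma 2. We may also assume that the singular values of $[f_1,\dots,f_J]/\sqrt n$ and $[f_1',\dots,f_J']/\sqrt m$ are $1+O(\varepsilon)$. The two sums in step 3, divided by $\sqrt n$ and $\sqrt m$, then equal $\bar\tau u^{j+1}+O(\varepsilon)$ and $\bar\upsilon v^{j+1}+O(\varepsilon)$. With $D_j=\|\beta^j-\beta^{j-1}\|=O(1)$, this gives for $j\ge2$
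$$\bar\tau\|u^{j+1}-u^j\|\le D_j+C\varepsilon,\qquad\bar\upsilon\|v^{j+1}-v^j\|\le\sqrt\rho\,D_j+C\varepsilon.\tag{4.10}$$
Hence $\|\alpha^{j+1}-\alpha^j\|\le(a^2+\rho^2c^2n/m)^{1/2}D_j+C\varepsilon$ for $2\le j<J$. Adding (4.7) for two successive iterates and using Lemma 2(ii),
$$\begin{aligned}qD_{j+1}^2&\le\big\langle\alpha^{j+1}-\alpha^j,\ \mathsf G^\top(\beta^{j+1}-\beta^j)\big\rangle/\sqrt n\\&\le\tfrac\kappa n\|\alpha^{j+1}-\alpha^j\|^2+C\varepsilon\|\alpha^{j+1}-\alpha^j\|\ \le\ q\gamma^2D_j^2+C\varepsilon D_j+C\varepsilon^2.\end{aligned}$$
So $D_{j+1}^2\le(1-\eta/2)D_j^2+C\varepsilon^2$, and $D_J=O(\varepsilon)$.

*The final value.* By the definition of $G$,
$$Gx^J=\sum_i\langle g_i,x^J\rangle\hat u_i+\sum_i\langle\hat x_i,x^J\rangle f_i-\sum_{i,j}e_{ij}\langle\hat x_j,x^J\rangle\hat u_i,$$
where $e_{ij}=\langle g_i,\hat x_j\rangle$ for $j<i$ and $e_{ij}=\langle f_j,\hat u_i\rangle$ for $j\ge i$. By the order of exposure, the $e_{ij}$ are i.i.d. standard normal. So with probability $1-O(1/n)$, the last sum and the vector $(\langle g_i,x(\bar\beta)\rangle)_i$ have norm $O(\varepsilon\sqrt n)$.

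By Lemma 2(ii), the first sum divided by $\sqrt n$ is $-(\kappa/n)A_1u^J+O(\varepsilon)$, and $(\kappa/n)A_1=(1-a)\bar\tau$. With (4.10),
$$Gx^J/\sqrt n=-(1-a)\bar\tau u^J+\bar\tau u^{J+1}+O(\varepsilon)=a\bar\tau u^J+O(\varepsilon).$$
Likewise,
$$Hw^J/\sqrt m=(c-1)\bar\upsilon v^J+\bar\upsilon v^{J+1}+O(\varepsilon)=c\bar\upsilon v^J+O(\varepsilon).$$
Thus $F_t(\beta^J)=F_*+O(\varepsilon)$. ∎

**4.4 GLOBAL LOWER BOUND**

**Lemma 4** *With probability $1-O(1/n)$, for all $\beta\in K$,*
$$F_t(\beta)\ge F_*+\big(\psi(\beta)-\mathbb E\psi(B)\big)^2/C-C\varepsilon.$$

*Proof.* Write
$$F_t(\beta)=\min_v\max_u\Big\{\tfrac2{\sqrt n}\langle u,Gx\rangle-\|u\|^2+\tfrac2{\sqrt m}\langle v,Hw\rangle+\|v\|^2\Big\}.$$
Take independent standard Gaussian scalars $z_1,z_2$ and vectors $f,f',g,h$. The covariance of the process $\langle u,Gx\rangle+z_1\|u\|\|x\|$ exceeds that of $\|x\|\langle f,u\rangle-\|u\|\langle g,x\rangle$ by
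$$\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\big(\|x\|\|x'\|-\langle x,x'\rangle\big)\ge0.$$
The same holds for $H$, with $z_2,f',h$. Both excesses vanish when $(\beta,v)=(\beta',v')$.

Apply Gordon's inequality with $i=(\beta,v)$ and $j=u$. Pass to countable dense sets by monotone limits, first in $j$ and then in $i$, and restrict to the event $z_1,z_2\le0$. For any fixed continuous $\phi$ this gives
$$P(\exists\beta\in K:F_t(\beta)<\phi(\beta))\le4P(\exists\beta\in K:A(\beta)\le\phi(\beta)),$$
where
$$A(\beta)=\tfrac1n\big(\|f\|\tau-\langle g,x\rangle\big)_+^2-\tfrac1m\big(\|f'\|\upsilon+\langle h,w\rangle\big)_+^2.$$
It suffices to prove the bound for $A$.

Let $\mathsf G$ consist of the first $p$ rows of $[g,h]$, and work on the event of Lemma 2. We may also assume that $\|f\|/\sqrt n$ and $\|f'\|/\sqrt m$ are $1+O(\varepsilon)$, and that $\langle g,x(\bar\beta)\rangle$ and $\langle h,w(\bar\beta)\rangle$ are $O(\varepsilon\sqrt n)$.

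Given $\beta\in K$, write $(L_1,L_2)=\mathsf G^\top(\beta-\bar\beta)=L\alpha$, with $L\ge0$ and $\|\alpha\|=1$. Put
$$e=\beta-B_\alpha,\qquad d=\langle B_\alpha-\bar\beta,e\rangle_Q/\xi,\qquad d'=\Xi(\beta)-\xi.$$
By (4.6), (4.7) and Lemma 2,
$$L\le\kappa\xi+d+C\varepsilon\sqrt n,\qquad|d|\le(\chi\sqrt\kappa+C\varepsilon\sqrt n)\|e\|_Q,\qquad|d'|\le\frac{\gamma\|e\|_Q}{\sqrt\kappa}+\frac{C\varepsilon}{\sqrt n}.\tag{4.11}$$
In particular $\tau$, $\upsilon$, $\sqrt n\,\Xi$ and $L/\sqrt n$ are $O(1+\|e\|)$. Write $\gtrapprox$ for an inequality that holds up to $C\varepsilon(1+\|e\|^2)$. With $L_1'=\min(L_1,\sqrt n\,\tau)$,
$$A\gtrapprox\big(\tau-L_1'/\sqrt n\big)^2-\big(\upsilon+L_2\sqrt{\rho/m}\big)^2.$$

Let $\Xi_1=a\tau/\sqrt n$ and $\Xi_2=c\upsilon\sqrt{\rho/m}$, so that $\Xi^2=\Xi_1^2+\Xi_2^2$. By the definitions of $a$ and $c$, the right side equals
$$a\tau^2-c\upsilon^2-\frac{L_1'^2+L_2^2}\kappa+\frac{(L_1'-\kappa\Xi_1)^2}{a\kappa}+\frac{(L_2-\kappa\Xi_2)^2}{c\kappa}.$$
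Define
$$\Phi(L,\Xi)=-\frac{L^2}\kappa+\frac{(L-\kappa\Xi)^2}{c\kappa}=-\frac\rho mL^2-\frac2cL\,\Xi+\frac\kappa c\,\Xi^2.$$
For $\Xi\ge0$, this is nonincreasing in $L\ge0$. Its second form, with $\gamma/\sqrt\kappa=O(n^{-1/2})$, shows that the $\varepsilon$ terms in (4.11) can be absorbed in $\gtrapprox$. Using $a\le c$, the triangle inequality in $\mathbb R^2$, and $|L_1'|\le|L_1|$, we get
$$A\gtrapprox a\tau^2-c\upsilon^2+\Phi(\kappa\xi+d,\xi+d')=a\tau^2-c\upsilon^2-\kappa\xi^2-2\xi d+\Phi(d,d').$$

The function $a\tau^2-c\upsilon^2$ equals $\|\beta-\bar\beta\|_Q^2$ plus a constant. Expanding at $B_\alpha$ shows that it equals $a\bar\tau^2-c\bar\upsilon^2+2\xi d+\|e\|_Q^2+O(\varepsilon)$. Also $\kappa\xi^2=a(1-a)\bar\tau^2+c(c-1)\bar\upsilon^2$. Therefore, by (4.11) and $\gamma<1\le\chi$,
$$A\gtrapprox F_*+\|e\|_Q^2+\Phi(d,d')\gtrapprox F_*+\Big(1-\chi^2+\frac{(\chi-\gamma)^2}c\Big)\|e\|_Q^2.$$
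By (4.9), $A\ge F_*+\eta^2\|e\|^2/2-C\varepsilon$ when $\varepsilon$ is small. Finally, $|\psi(\beta)-\mathbb E\psi(B)|\le\|e\|+C\varepsilon$. ∎

Theorem 2 follows by applying Lemmas 3 and 4 at $\hat\beta$.

## 5 OVER-CORRECTION AND ITS REMOVAL

We now take the isotropic Gaussian model, with $r$ fixed and $m\ge\eta n$. Here
$$B=\Pi_K(\mu\beta^*+\theta g),\qquad\mu=a(1-r)/q,\qquad\theta=\xi/q.$$
Put $k=q\kappa$. The first equation of (4.8) reads $k=\mathbb E\langle g,B\rangle/\theta$. By Gaussian integration by parts, this says that $k$ is the expected divergence of the projection, that is, its degrees of freedom.

For $t=1$ and $s=a/c$, (1.4) gives
$$k=N(1-s)(1-r/s),\qquad\mu=\frac{1-r}{1-r/s}.\tag{5.12}$$
Stability means $s>\sqrt r$. As $s$ falls from $1$ to $\sqrt r$, $k$ rises from $0$ to $k_*$ and $\mu$ rises from $1$ to $1+\sqrt r$. The relation between $k$ and $\mu$ does not depend on the norm, $p$, $\beta^*$ or $\sigma_\epsilon$.

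**5.1 THE LIMIT IS ATTAINED**

**Theorem 3 (Attainment and Inflation)** *Let $t=1$ and $n\to\infty$, with $\sigma_\epsilon$ fixed, $\|\beta^*\|=O(1)$, $p\ge k_*$, $\log p=o(n^{1/4})$ and $R(\beta^*)\,\omega(\Omega_R)=o(\sqrt n)$. Fix the ratio $k/k_*\in(0,1)$, and take $\mu$ from (5.12) with $s>\sqrt r$. For large $n$ there are deterministic $b$ and $\theta\asymp n^{-1/2}$ for which the global minimizers $\hat\beta$ of $F_1$ over $K=b\,\Omega_R$ satisfy the following.*

*(a) For each 1-Lipschitz $\psi$, with probability $1-O(1/n)$,*
$$\psi(\hat\beta)=\mathbb E\psi\big(\Pi_K(\mu\beta^*+\theta g)\big)+O(\sqrt\varepsilon),$$
*and this projection has $k$ degrees of freedom.*

*(b) If $R=\|\cdot\|_1$, then for each fixed $\nu\in(0,1)$, $\|\hat\beta\|_0\ge(1-\nu)k$ with probability $1-O(1/n)$.*

*Proof.* (a) Fix the stable $\kappa$ corresponding to $k$, and write $b=\theta h$. Put $\xi_0=a\sigma_\epsilon/\sqrt n$ and $\xi_1=\Xi(\bar\beta)/(1-\gamma)$. Both have order $n^{-1/2}$, and $\Xi\ge\xi_0$ everywhere.

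The continuous function $D(\xi,h)=\mathbb E\langle g,B\rangle/\theta$ is at most $h\,\omega(\Omega_R)$. As $h\to\infty$ it tends to $p>k$, uniformly for $\xi\in[\xi_0,\xi_1]$. So for large $h_1$, the Poincaré–Miranda theorem gives a common zero of
$$\xi-\min\big\{\xi_1,(\mathbb E\,\Xi(B)^2)^{1/2}\big\}\qquad\text{and}\qquad D(\xi,h)-k$$
in $[\xi_0,\xi_1]\times[k/\omega(\Omega_R),h_1]$.

At this zero, $b\ge c_0\sqrt n/\omega(\Omega_R)\ge2R(\beta^*)$, so $\bar\beta\in K$. By (4.7), $\mathbb E\|B-\bar\beta\|_Q^2\le\kappa\xi^2$. Then (4.6) gives $(\mathbb E\,\Xi(B)^2)^{1/2}\le\Xi(\bar\beta)+\gamma\xi\le\xi_1$, so (4.8) holds. Since $a^2-rc^2\ge s^2-r$, a positive constant, the solution is regular and Theorem 2 applies.

(b) Projection onto an $\ell_1$ ball is soft thresholding. Almost everywhere, its Jacobian has diagonal entries $1$ inside the ball. Outside, they are $1-1/\|B\|_0$ on the support of $B$ and $0$ off it. Hence $\mathbb E\|B\|_0\ge k$.

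Given the other coordinates of $g$, $B_i$ is nondecreasing in $g_i$, with slope at least $\theta/2$ wherever $0<|B_i|<b$. Let $\vartheta=\vartheta_0/\sqrt{\log p}$ with $\vartheta_0$ a small constant, so that $\vartheta\theta<b$. The event $B_i>0$ has the form $g_i>z$, and $0<B_i\le\vartheta\theta$ implies $z<g_i\le z+2\vartheta$.

If $z>2\sqrt{\log p}$, the last event has probability at most $p^{-2}$. Otherwise it has probability at most $C\vartheta_0P(g_i>z)$, because the Gaussian hazard rate at $z$ is at most $1+z_+$. Negative values are treated in the same way. For small $\vartheta_0$ it follows that
$$\mathbb E\,\#\{i:|B_i|>\vartheta\theta\}\ge(1-C\vartheta_0)k-2/p\ge(1-\nu/2)k.$$

Let $\psi$ be the distance to the set of vectors with at most $(1-\nu)k$ nonzero entries. Then $\mathbb E\psi(B)^2\ge\vartheta^2\theta^2\nu k/2\ge c_0/\log p$, while $\operatorname{Var}\psi(B)=O(1/n)$. So $\mathbb E\psi(B)\ge c_1/\sqrt{\log p}$, which dominates $\sqrt\varepsilon$. By (a), $\psi(\hat\beta)>0$. ∎

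Theorems 1 and 3 together answer the question.

**Corollary 1** *Under the assumptions of Theorem 3, with $R=\|\cdot\|_1$ and $m$ as in Section 3,*
$$\frac1{k_*}\max_{\lambda,b,\hat\beta}\|\hat\beta\|_0\to1\quad\text{in probability},$$
*whether $\hat\beta$ ranges over the global or the local minimizers of (1.2).*

For the $\ell_1$ norm, the condition on $R(\beta^*)$ holds whenever $\|\beta^*\|_0\log p=o(n)$, the usual regime of consistency.

**5.2 THE RADIUS $b=R(\beta^*)$** This is the radius used in [3]. Let $\beta^*\ne0$ and $K=\{\beta:R(\beta)\le R(\beta^*)\}$. Let $\delta=\mathbb E(\sup_v\langle g,v\rangle)^2$, where $v$ ranges over the vectors of length at most one in the cone generated by $K-\beta^*$. This is the statistical dimension [1], and it is within one of the squared Gaussian width of the error directions in [3]. Put
$$k_{**}=\frac{(1-r)^2}{1/n+r^2/m},\qquad\theta_0^2=\frac1{(1-r)^2}\Big(\frac{\sigma_\epsilon^2+r\|\beta^*\|^2}n+\frac{r^2\|\beta^*\|^2}m\Big).$$

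**Theorem 4** *The following hold for any norm, with constants depending only on $r$ and $\eta$.*

*(a) (Full correction) If $\delta\le k_*/13$, then $t=1$ has a regular solution. So Theorem 2 applies, with $\mu>1$ given by (5.12).*

*(b) (Partial correction) If $\delta\le(1-\eta)k_{**}$, there is $k\in(0,\delta]$ such that*
$$t=\frac{1-r-k/n}{1-r+rk/m}$$
*has a regular solution with $\mu=1$. If $\varepsilon\le1/C$, then with probability $1-C/n$ every global minimizer of $F_t$ over $K$ satisfies*
$$\|\hat\beta-\beta^*\|\le\theta_0\sqrt{\frac\delta{1-\delta/k_{**}}}+C\theta_0\sqrt{n\varepsilon}.$$

*Proof.* (a) Let $\kappa_1$ correspond to $1-s=(1-\sqrt r)/9$. At $\kappa_1$ we have $k\ge k_*/9$. For $\kappa\le\kappa_1$,
$$\gamma^2=1-\frac{c(s^2-r)}{s-r}\le\frac{1-s}{1-r/s}\le\frac19,\qquad\frac1c\ge s\ge\frac89,\qquad a\ge s\ge\frac{1+\sqrt r}2.$$
For these $\kappa$, the function $\Xi$ is bounded on $K$ and bounded away from zero. Brouwer's theorem gives a fixed point of
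$$(\kappa,\xi)\mapsto\big(\min\{\kappa_1,\mathbb E\langle g,B\rangle/\xi\},\ (\mathbb E\,\Xi(B)^2)^{1/2}\big).$$
There $\kappa>0$, since $K$ has interior, and $\hat k:=\mathbb E\langle g,B\rangle/\theta\ge k$.

Let $\chi_0,\chi_1,\varpi$ be the $L^2$ norms of $B-\bar\beta$, $B-\beta^*$ and $\bar\beta-\beta^*$, each divided by $\theta\sqrt k$. We have $\mu-1=r(c-a)/q$ and
$$c-a=\kappa\Big(\frac an+\frac{rc}m\Big)\le\frac\kappa{\sqrt N}\Big(\frac{a^2}n+\frac{rc^2}m\Big)^{1/2},\qquad\Xi(\bar\beta)^2\ge r\mu^2\|\beta^*\|^2\Big(\frac{a^2}n+\frac{rc^2}m\Big).$$
With $k/N\le(1-s)(1-r)$ and (4.6), these give
$$\varpi\le\frac{\sqrt{rk/N}}{a(1-r)}\,\frac{\Xi(\bar\beta)}\xi\le\frac{2\sqrt r}{3(1+\sqrt r)^{3/2}}(1+\gamma\chi_0)\le\frac{1+\chi_0/3}4.\tag{5.13}$$

By (4.7), $\mathbb E\langle B-\bar\beta,B-\beta^*\rangle\le\hat k\theta^2$. Therefore
$$\chi_0^2+\chi_1^2-\varpi^2\le2\hat k/k,\qquad\chi_i^2\le\hat k/k+\varpi\chi_i\quad(i=0,1).$$
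The definition of $\delta$ gives $\hat k/k\le\chi_1\sqrt{\delta/k}$.

Suppose $\hat k>k$. Then $\kappa=\kappa_1$ and $\sqrt{\delta/k}<0.833$. The first inequality gives $\chi_0^2\le\varpi^2+\delta/k\le\varpi^2+1$. With (5.13), this gives $\chi_0\le1.2$ and $\varpi\le0.35$. The second inequality gives $\chi_1\le1.183$, so $\hat k/k\le0.833\cdot1.183<1$, a contradiction.

Hence $\hat k=k$ and (4.8) holds. Now $\chi_0^2\le1+\varpi\chi_0$ and (5.13) give $\chi_0\le1.2$. Condition (4.9) holds with $\chi=1.2$, because $1-1.44+\frac89(1.2-\frac13)^2>0.2$. Finally, $a^2-rc^2\ge s^2-r$ is bounded away from zero.

(b) Let $B=\Pi_K(\beta^*+\theta g)$. By the intermediate value theorem, some $\theta>0$ solves
$$(1-r)^2\theta^2=\mathbb E\tau(B)^2/n+r^2\,\mathbb E\|B\|^2/m.\tag{5.14}$$
Put $k=\mathbb E\langle g,B\rangle/\theta>0$ and $\mathcal E=\mathbb E\|B-\beta^*\|^2$. Then $\mathcal E\le k\theta^2$ and $k\theta\le\sqrt{\delta\mathcal E}$, so $k\le\delta$. Set
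$$a=1-\frac k{(1-r)n},\qquad c=1+\frac{rk}{(1-r)m},\qquad t=\frac ac,\qquad\kappa=\frac k{a(1-r)},\qquad\xi=a(1-r)\theta.$$
These values satisfy the definitions of Section 4.1, with $q=a(1-r)$, $\bar\beta=\beta^*\in K$ and $\gamma^2=k/k_{**}\le1-\eta$. Since $a\ge r$, we have $a^2-\rho c^2=q(1-\gamma^2)\ge r(1-r)\eta$. Equations (4.8) are the definition of $k$ and (5.14). So the solution is regular.

The function $z\mapsto\mathbb E\operatorname{dist}(z\beta^*+\theta g,K)^2$ is convex and even, so its derivative at $1$ is nonnegative. This says $\mathbb E\langle B-\beta^*,\beta^*\rangle\le0$, whence $\mathbb E\|B\|^2\le\|\beta^*\|^2+\mathcal E$. Then (5.14) gives $\theta^2\le\theta_0^2+\mathcal E/k_{**}$. With $\mathcal E\le\delta\theta^2$, we obtain $\theta^2\le\theta_0^2/(1-\delta/k_{**})$. Apply Theorem 2 to $\psi(\beta)=\|\beta-\beta^*\|$. ∎

**Remark 2:** The remainder in (b) is of lower order when $\delta\gg\sqrt n\log(np)$. At $r=0$ the square of the main term is $\sigma_\epsilon^2\delta/(n-\delta)$, the sharp bound for clean designs [15].

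**5.3 NUMERICAL VALUES** Table 2 evaluates the formulas at the noise levels simulated in [3]. There the clean covariates have unit variance, so $r=\sigma_w^2/(1+\sigma_w^2)$. The entries are asymptotic values, not simulation results.

Table 2: Selection limit, largest inflation, and range of the partial correction.

| $\sigma_w^2$ | $k_*/n$, $m=\infty$ | $k_*/n$, $m=n$ | $1+\sqrt r$ | $k_{**}/n$, $m=n$ |
|---|---|---|---|---|
| 0.1 | 0.488 | 0.447 | 1.30 | 0.820 |
| 0.3 | 0.270 | 0.219 | 1.48 | 0.562 |
| 0.5 | 0.179 | 0.134 | 1.58 | 0.400 |
| 1 | 0.086 | 0.057 | 1.71 | 0.200 |

## 6 CONCLUSION

Correcting for noisy covariates lowers the number of features that LASSO can select from $n$ to $(1-\sqrt r)^2/(1/n+r/m)$. Along the way to this limit, the estimator acts as a Gaussian projection with an inflated center, and the inflation follows one law for all norms. A partial correction removes it.

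The results have limits. Sections 4 and 5 concern global minimizers and Gaussian data, and for finite $m$ they need proportional covariances. We make no claim that the constant 13 in Theorem 4(a) is sharp. The level $t$ in Theorem 4(b) depends on unknown quantities, and we have not analyzed a data-driven choice.

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 1955.

[3] A. Asiaee T., S. Chaterjee, and A. Banerjee. High dimensional structured estimation with noisy designs. In *SDM*, 2016.

[4] P. C. Bellec. The Lasso error is bounded iff its active set size is bounded away from n in the proportional regime. arXiv:2501.02601, 2025.

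[5] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[6] A. Datta and H. Zou. CoCoLasso for high-dimensional error-in-variables regression. *Ann. Statist.*, 2017.

[7] W. A. Fuller. *Measurement Error Models*. Wiley, 1987.

[8] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 1985.

[9] Q. Han. Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions. arXiv:2201.08435, 2022.

[10] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[11] G. Li and Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

[12] P.-L. Loh and M. J. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

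[13] P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *JMLR*, 2015.

[14] A. Montanari and E. Richard. Non-negative principal component analysis: message passing algorithms and sharp asymptotics. *IEEE Trans. Inform. Theory*, 2016.

[15] S. Oymak, C. Thrampoulidis, and B. Hassibi. The squared-error of generalized LASSO: a precise analysis. In *Allerton*, 2013.

[16] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.

[17] M. Rudelson and S. Zhou. Errors-in-variables models with dependent measurements. *Electron. J. Statist.*, 2017.

[18] J. W. Silverstein and Z. D. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[19] Ø. Sørensen, A. Frigessi, and M. Thoresen. Measurement error in Lasso: impact and likelihood bias correction. *Statistica Sinica*, 2015.

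[20] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. In *COLT*, 2015.

[21] R. J. Tibshirani. The lasso problem and uniqueness. *Electron. J. Statist.*, 2013.

[22] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: a proof of the replica formula. arXiv:2502.20003, 2025.

[23] K. W. Wachter. The limiting empirical measure of multiple discriminant ratios. *Ann. Statist.*, 1980.
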